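\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Dispersion of Rateless Stop-Feedback Coding over the Gaussian Channel with a Long Feedback Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stop-feedback removes the dispersion of the Gaussian channel when the stop signal arrives instantly. If the signal arrives $d$ channel uses late, the receiver must either waste them or predict that it will be able to decode. We prove converse bounds that cover every codebook and every predictor, for messages of $k\to\infty$ nats, a fixed error probability, and an average power constraint. Suppose that one codebook must serve an interval of signal-to-noise ratios $\gamma$, that the receiver knows $\gamma$, and that $(k^3\log k)^{1/4}\ll d=O(k)$. We determine the minimax second-order term of the average blocklength exactly. The last $d$ symbols contribute the fixed-length dispersion and the earlier ones contribute $\gamma/(1+2\gamma)$, so at least $8/9$ of the dispersion returns. A stopping rule that measures only the received energy attains this term. If the receiver sees a power-normalized output without knowing $\gamma$, and the delay is a fixed fraction of the blocklength, the optimal loss is $\Theta((k^2\log k)^{1/3})$. If both ends know $\gamma$, the error probability is below $1/2$, and $\log k\ll d\le\sqrt k$, we prove a loss of $\Omega((d^2\log k)^{1/3})$, without a matching code.
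\end{abstract}

\section{Introduction}

Bounds on the rate of short codes have become a standard guide in the design of low-latency links. They favour incremental redundancy, as used in hybrid automatic repeat request (HARQ), because one acknowledgement recovers almost all the rate that a fixed blocklength gives away. In a real system, however, the acknowledgement takes a round trip that can be as long as the packet. This paper asks how much of the gain survives that delay.

To send $k$ nats over the Gaussian channel, a fixed-length code needs about $n=k/C$ channel uses and a margin of order $\sqrt{nV}$ nats, where $C$ is the capacity and $V$ the dispersion \cite{poly}. Variable-length stop-feedback (VLSF) codes with instantaneous feedback reduce the margin to $O(\log k)$, on discrete channels \cite{ppv} and on the Gaussian channel \cite{tt}. With full feedback, the logarithmic term has since been determined for discrete channels with positive transition probabilities \cite{yt,yavas}. Achievability bounds are also available for a few decoding times \cite{yke} and for noisy acknowledgements \cite{ostman}. Papoutsidakis, Piechocki, and Doufexi \cite{src} proposed a Gaussian VLSF scheme whose stopping rule uses two statistics, the distance to the nearest codeword and the energy of the output. They note in closing that their analysis takes the feedback to be instantaneous.

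When the feedback is delayed by $d$ channel uses, a receiver that acknowledges only after decoding wastes $d$ symbols. Early HARQ tries to save them by predicting decodability \cite{strodthoff}, or the amount of redundancy that is still missing \cite{coskun}. The most powerful predictor for a given code and decoder is derived in \cite{goktepe}. We know of no earlier converse for the joint choice of code and predictor that reflects the delay. The difficulty is that a code can be built to tell the receiver how far it is from decoding, by pilots, sparse parity checks, or layers that are decoded early. A converse has to account for all such devices at once.

We give such a converse. The main result concerns rateless coding \cite{etw}, in which one codebook serves an interval of signal-to-noise ratios (SNRs) $\gamma$ and the receiver knows $\gamma$. The interval is fixed but may be arbitrarily short. For a fixed error probability $\epsilon$ and $(k^3\log k)^{1/4}\ll d=O(k)$, the average blocklength
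\begin{align}
l=\frac{1-\epsilon}{C}\left(k+(1+o(1))\sqrt{\Big((n-d)^+\frac{\gamma}{1+2\gamma}+\min(d,n)V\Big)\log k}\right)
\label{intro}
\end{align}
is achievable throughout the interval, and no codebook improves the square-root term by a constant factor throughout the interval. Without any feedback, \eqref{intro} is achievable with $V$ in place of $\gamma/(1+2\gamma)$ \cite{yke}. The delay therefore removes nearly the whole gain of stop-feedback. Of the two statistics in \cite{src}, the output energy alone retains what is left. The same method gives the order of the loss when the receiver does not know the SNR and the delay is proportional to $k$. It also gives a lower bound, which we do not match in general, when both ends know the SNR and the delay is short.

The proofs start from the known fact that the output of a good code is close in relative entropy to the capacity-achieving output \cite{sv}. It is also known that, to first order, a good code below its threshold SNR gives no extrinsic information \cite{pss}. Prediction takes place on the much finer scale of the noise fluctuations. We reach that scale through an inequality that compares the Ornstein--Uhlenbeck flow at two nearby times.

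Section \ref{notation} defines VLSF codes with delay. Section \ref{general} proves the general bound, and Section \ref{main} derives \eqref{intro} from it. Section \ref{other} treats the other two assumptions on channel knowledge. Section \ref{numerical} evaluates the constants and Section \ref{concl} concludes.

\section{Notation and Definitions}
\label{notation}

Logarithms are natural, $M$ is the number of messages, and $k=\log M$. Sequences are written in bold, with $\X^j=(X_1,\dots,X_j)$. The law of independent standard normal variables is denoted by $Q$, whatever their number. The channel is
\begin{align}
Y_j=\rho X_j+\bar\rho Z_j,\qquad \bar\rho=\sqrt{1-\rho^2},\qquad \mathbf Z\sim Q,
\label{channel}
\end{align}
with $0<\rho<1$ and SNR $\gamma=\rho^2/\bar\rho^2$. This is the channel of \cite{src} with its output multiplied by $\rho$, so that the capacity-achieving output is $Q$ at every SNR. We write $P_\rho$ for probabilities under \eqref{channel}, and
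\begin{align}
C=\tfrac12\log(1+\gamma),\qquad
V=\rho^2-\frac{\rho^4}{2}=\frac{\gamma(2+\gamma)}{2(1+\gamma)^2},\qquad
V_0=\frac{\rho^2}{1+\rho^2}=\frac{\gamma}{1+2\gamma},\qquad n=\frac kC .
\end{align}

\begin{definition}
A \emph{codebook} consists of a random variable $U$, known at both ends, and maps $X_j=f_j(U,W)$ for $j\ge1$, where $W$ is uniform on $\{1,\dots,M\}$ and independent of $U$. A \emph{receiver with delay $d$ and error $\epsilon$ at $\rho$} consists of:
\begin{enumerate}
\item A non-negative integer-valued time $\tau$ such that $\{\tau\le j\}\in\sigma(U,\Y^{(j-d)^+})$ for every $j\ge0$.
\item An estimate $\hat W$, which is a function of $(U,\Y^\tau)$, such that $P_\rho(\hat W\ne W)\le\epsilon$.
\end{enumerate}
Together they form an $(l,M,\epsilon,d)$ VLSF code at $\rho$ if $\E[\tau]\le l$ and $\E\|\X^\tau\|^2\le l$.
\end{definition}

The decision to stop is thus taken $d$ symbols ahead, while the decoder uses everything that was sent. A receiver with delay $d$ is also a receiver with any smaller delay. We let $U$ contain an independent uniform variable, so that any receiver may stop at time zero with a chosen probability, as in \cite{ppv}. The power constraint follows \cite{tt,yt}. The limiting constraint of \cite{src} does not restrict any finite prefix of a codeword, so it cannot support a converse.

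The information density of the transmitted codeword is
\begin{align}
\imath_j=jC+\frac{\|\Y^j\|^2}{2}-\frac{\|\Y^j-\rho\X^j\|^2}{2\bar\rho^2}=L_j+N_j,
\label{density}
\end{align}
where $L_j$ is its mean given $\X$ under $P_\rho$. With $c_0=C-\rho^2/2=\sum_{i\ge2}\rho^{2i}/(2i)$, we have under $P_\rho$
\begin{align}
L_j=c_0j+\frac{\rho^2}{2}\|\X^j\|^2,\qquad
N_j=\sum_{i\le j}\Big(\rho\bar\rho X_iZ_i-\frac{\rho^2}{2}(Z_i^2-1)\Big).
\end{align}
Given $\X$, the variance of $N_j$ is $v_j=\rho^2\bar\rho^2\|\X^j\|^2+\rho^4j/2\le2L_j$. If \eqref{density} is evaluated on the output of the channel with another parameter $r$, then
\begin{align}
\frac{\partial}{\partial r}\E_r[\imath_j\mid\X]=\frac{\rho}{\bar\rho^2}\big((1-\rho r)\|\X^j\|^2+\rho rj\big).
\label{slope}
\end{align}
The \emph{backoff} of a receiver with error $\epsilon$ is $B=\E[L_\tau]-(1-\epsilon)k$. Every $(l,M,\epsilon,d)$ code satisfies
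\begin{align}
Cl\ge(1-\epsilon)k+B,
\label{lB}
\end{align}
so a lower bound on $B$ is a lower bound on the average blocklength.

Asymptotic statements refer to $k\to\infty$ with $d=O(k)$, a fixed $\epsilon\in(0,1)$, and a fixed compact interval $\cI\subset(0,1)$ of positive length. Order terms, and constants denoted by $K$, are uniform in $\rho\in\cI$. We write $L_j(\rho)$ when several channels are in play. The series for $c_0$ shows that, on $\cI$ and for $j\ge1$,
\begin{align}
2\le\frac{\partial\log L_j(\rho)}{\partial\log\rho}\le K.
\label{Lrho}
\end{align}

Two standard inequalities are used repeatedly. By data processing, every event $\cE$ satisfies
\begin{align}
D(P\|P')\ge P(\cE)\log\frac1{P'(\cE)}-\log2 .
\label{dp}
\end{align}
If $F$ is a polynomial of degree at most two in independent standard normal variables, with variance $v$ and a quadratic part of operator norm at most $\lambda$, then \cite{bechar}
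\begin{align}
P\big(F-\E F>\sqrt{2vx}+2\lambda x\big)\le e^{-x},\qquad x>0.
\label{conc}
\end{align}
We always have $\lambda=O(1)$ below.

\section{General Converse Bound}
\label{general}

We first record what a small backoff implies at a single SNR. Let $\imath_j(w)$ be \eqref{density} evaluated on the codeword of message $w$. Then $R_j=M^{-1}\sum_we^{\imath_j(w)}$ is the density of $\Y^j$ given $U$ with respect to $Q$.

\begin{lemma}
\label{basic}
Let $k\ge1$, and let a receiver with any delay have error $\epsilon$ and backoff $B\le k$ at $\rho$. For all $u>0$,
\begin{gather}
\E\log R_\tau\le B+\log2,\qquad \E(\imath_\tau-k)^+\le B+2,\qquad \E N_\tau^2\le4k,\label{L1}\\
P_\rho(\hat W=W,\ \imath_\tau\le k-u)\le e^{-u},\label{L2}\\
P_\rho(|L_\tau-k|\le u)\ge1-\epsilon-(B+6\sqrt k)/u,\label{L3}\\
P_\rho(L_\tau\ge k/2,\ \imath_\tau\le k-\log k)\le(2B+13\sqrt k)/k.\label{L4}
\end{gather}
\end{lemma}

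The proof is in Appendix \ref{appA}. Inequality \eqref{L4} says that a good code rarely fails after a long transmission, however large $\epsilon$ is. A related statement for discrete channels is \cite[Theorem 2]{yavas}.

To compare SNRs, let $\Y(0)$ be the entire output sequence at some $\rho_0$. Run independent Ornstein--Uhlenbeck processes from its entries, so that
\begin{align}
\Y(t)=e^{-t}\Y(0)+\sqrt{1-e^{-2t}}\,\mathbf G(t),
\label{ou}
\end{align}
with $\mathbf G(t)\sim Q$ independent of $(U,W,\Y(0))$. Then $\Y(t)$ is an output of the channel $\rho_0e^{-t}$. Events that involve several channels always refer to this coupling. The next theorem is the general bound. It states that the output of a good code says little about the SNR before the code can be decoded.

\begin{theorem}
\label{gen}
Let a receiver with stopping time $\tau_0$ have backoff $B_0\le k$ at $\rho_0$. Let $S$ be a finitely valued function of $(U,W,\Y(0))$, and let $m$ be a function of $S$ with $m\le\tau_0$. Then for all $s,t>0$,
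\begin{align}
D\big(P_{U,S,\Y(s)^m}\,\big\|\,P_{U,S,\Y(t)^m}\big)\le\frac{(t-s)^2}{4st}\big(B_0+\log2+H(S)\big).
\end{align}
\end{theorem}

\begin{proof}
Let $\mu$ be a law on $\mathbb R^m$ and $\mu_t$ its image under \eqref{ou}. We claim that
\begin{align}
D(\mu_s\|\mu_t)\le\frac{(t-s)^2}{4st}D(\mu\|Q).
\label{twotime}
\end{align}
We may assume that the right side is finite. Suppose first that $f=d\mu/dQ$ lies between two positive constants. For $t>0$, the density $f_t=d\mu_t/dQ$ has the same bounds and has bounded derivatives. It solves $\partial_tf_t=\mathcal Lf_t$, where $\int\phi\,\mathcal L\chi\,dQ=-\int\nabla\phi\cdot\nabla\chi\,dQ$. For $0<z\le1$, put $F=f_{zs}$, $G=f_{zt}$, $\mathbf a=\nabla\log F$, and $\mathbf w=\nabla\log(F/G)$. Since $\nabla G=G(\mathbf a-\mathbf w)$,
\begin{align}
\begin{split}
\frac d{dz}\int F\log\frac FG\,dQ
&=s\int\mathcal LF\,\log\frac FG\,dQ-t\int\frac FG\,\mathcal LG\,dQ\\
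&=\int F\big((t-s)\,\mathbf a\cdot\mathbf w-t\|\mathbf w\|^2\big)dQ\\
&\le\frac{(t-s)^2}{4t}\int F\|\mathbf a\|^2dQ
=-\frac{(t-s)^2}{4st}\,\frac d{dz}\int F\log F\,dQ .
\end{split}
\end{align}
Both $F$ and $G$ tend to $f$ in $L^2(Q)$ as $z\to0$, so integration over $z$ gives \eqref{twotime}. For a general $f$, clip it to $[1/i,i]$, normalize, and let $i\to\infty$. The clipped densities converge to $f$ in $L^1(Q)$, and their relative entropies converge by dominated convergence. The left side of \eqref{twotime} is lower semicontinuous, so the claim follows.

Now let $\tilde\Y$ agree with $\Y(0)$ up to time $\tau_0$ and continue with fresh standard normal variables. Given $U$, its density with respect to $Q$ is $R_{\tau_0}1\{\tau_0<\infty\}$. By \eqref{L1},
\begin{align}
D(P_{\tilde\Y|U,S}\|Q\,|\,P_{U,S})=\E\log R_{\tau_0}+I(S;\tilde\Y|U)\le B_0+\log2+H(S).
\end{align}
The bound passes to the prefix $\tilde\Y^m=\Y(0)^m$. Apply \eqref{twotime} to the law of this prefix given $(U,S)$, and average.
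\end{proof}

Differentiating the relative entropy between two diffusions is a standard technique \cite{brs}, and relative entropy at a slightly higher SNR is used for a different purpose in \cite{lz}. The feature of \eqref{twotime} that we need is that it is dimension-free and quadratic in $t-s$.

The delay enters through the next lemma. A delayed receiver must decide at a time when even a somewhat better channel could not be decoded, so Theorem \ref{gen} applies to its decision.

\begin{lemma}
\label{transfer}
Let $\kappa>0$ be a sufficiently small constant. Let $\rho$ and $\rho_0=\rho e^s$ lie in $\cI$, with $0<s\le\kappa d/k$. Let $\tau_0$ belong to a receiver with backoff at most $g$ at $\rho_0$, where $\log k\le g\le k$, and let $\tau$ have delay $d$. For $u\le\kappa d$ and a set $\cT$ of codewords, define
\begin{align}
\cA_0=\{L_{\tau_0}(\rho_0)\ge k-\kappa d\},\qquad
\cE=\{\X\in\cT,\ |L_\tau(\rho)-k|\le u\}.
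\end{align}
Suppose that $P(\cA_0\cap\cE)\ge p>0$ when $\tau_0$ is run on $\Y(0)$ and $\tau$ on $\Y(s)$. Then for every $h>0$,
\begin{align}
\log\frac1{P_{\rho e^{-h}}(\cE)}\le\frac1p\Big(\frac{Kh^2g}{s^2}+\log2\Big).
\end{align}
\end{lemma}

\begin{proof}
Let $T_1=\min\{j:L_j(\rho)\ge k-u\}$, $T_2=\max\{j:L_j(\rho)\le k+u\}$, and $m=(T_2-d)^+$. These are functions of $\X$ of size $O(k)$, and $\cE=\{\X\in\cT,\ T_1\le\tau\le T_2\}$. If $m>0$, then $L_m(\rho)\le k+u-c_0d$. By \eqref{Lrho} and $d=O(k)$, a small $\kappa$ gives
\begin{align}
L_m(\rho_0)\le e^{K\kappa d/k}\big(k-(c_0-\kappa)d\big)\le k-\kappa d .
\end{align}
Hence $m\le\tau_0$ on $\cA_0$. Put $S=(T_1,T_2)$ on $\cA_0\cap\{\X\in\cT\}$. Elsewhere put $S=\emptyset$ and replace $m$ by $0$. Then $H(S)=O(\log k)$.

Because $\tau$ has delay $d$, the event $\{S\ne\emptyset,\ T_1\le\tau\le T_2\}$ is determined by $U$, $S$, and the first $m$ outputs. Its probability is at least $p$ on $\Y(s)$ and at most $P_{\rho e^{-h}}(\cE)$ on $\Y(s+h)$. Combine \eqref{dp} with Theorem \ref{gen} for $t=s+h$.
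\end{proof}

Receivers at different SNRs may abandon different transmissions, so $\cA_0$ and $\cE$ need not overlap for a given pair of channels. They do overlap for some pair.

\begin{lemma}
\label{pair}
Let $\kappa>0$ be sufficiently small. For each $\rho\in\cI$, let $\cA(\rho)$ be an event with $P_\rho(\cA(\rho))\ge p>0$, and let $J=\lceil2/p\rceil$. There are $\rho$ and $\rho_0=\rho e^s$ in the upper half of $\cI$ with $\kappa d/(Jk)\le s\le\kappa d/k$ and $P(\cA(\rho_0)\cap\cA(\rho))\ge J^{-2}$.
\end{lemma}

\begin{proof}
Couple the channels $\rho_i=e^{-i\kappa d/(Jk)}\max\cI$, $i=1,\dots,J$, by one process \eqref{ou}. Bonferroni's inequality gives $\sum_{i<j}P(\cA(\rho_i)\cap\cA(\rho_j))\ge Jp-1\ge1$. By the Markov property, each pair is again coupled as in \eqref{ou}.
\end{proof}

\section{The Dispersion under a Long Delay}
\label{main}

In this section the codebook does not depend on $\rho\in\cI$, but the receiver may. Define
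\begin{align}
\Sigma=(n-d)^+V_0+\min(d,n)V,\qquad b=b(\rho)=\sqrt{\Sigma\log k}.
\end{align}

\begin{theorem}
\label{disp}
Fix $\epsilon\in(0,1)$ and let $d=O(k)$.
\begin{enumerate}
\item There are codebooks that give, at every $\rho\in\cI$, an $(l,M,\epsilon,d)$ VLSF code with
\begin{align}
Cl\le(1-\epsilon)\big(k+b+o(b)\big).
\end{align}
The stopping time depends on the output only through the energy of one prefix. At every $\rho\in\cI$, the same codebooks have a receiver with delay $0$, error $2/k$, and backoff at most $\log k+O(1)$.

\item Let $(k^3\log k)^{1/4}=o(d)$. For any codebooks, and any receivers with delay $d$ and error $\epsilon$, one for each $\rho\in\cI$, the backoffs satisfy
\begin{align}
\liminf_{k\to\infty}\ \sup_{\rho\in\cI}\frac{B(\rho)}{b(\rho)}\ge1-\epsilon .
\end{align}

\item Let $\log k\le g=o(d^2/k)$ and $\epsilon_0\to0$. Suppose that the codebooks have, at every point of $\cI$, a receiver with delay $0$, error $\epsilon_0$, and backoff at most $g$. Then at every interior point $\rho$ of $\cI$, all receivers with delay $d$ and error $\epsilon$ have $B\ge(1-\epsilon-o(1))b$.
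\end{enumerate}
\end{theorem}

Parts 1 and 2, together with \eqref{lB}, give \eqref{intro}. Part 3 is a converse at each individual SNR. When $d=\Theta(k)$, it asks only that the codebook achieve capacity uniformly on $\cI$. When $g=O(\log k)$, it holds for all $d\gg\sqrt{k\log k}$. This last threshold has the right order, because the i.i.d.\ Gaussian codebook can acknowledge after decoding with backoff $O(d+\log k)$.

\begin{proof}[Proof of part 1]
Draw the codewords independently from $Q$ conditioned on
\begin{align}
\big|\|\mathbf x^j\|^2-j\big|\le2(k+j)/\sqrt k\quad\text{for all }j\ge1 .
\label{tube}
\end{align}
By the H\'ajek--R\'enyi inequality \cite{hr}, a sum of independent centred terms with variances $\sigma_j^2$ ever exceeds increasing thresholds $t_j$ in modulus with probability at most $\sum_j\sigma_j^2/t_j^2$. Thus \eqref{tube} fails with probability at most $\sum_jk/(2(k+j)^2)\le1/2$, and the codeword law has density at most $2$ with respect to $Q$.

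For a fixed output and an independent codeword drawn from $Q$, the process $e^{\imath_j(w)}$ is a martingale of mean one. The maximal inequality and the union bound give
\begin{align}
P\big(\imath_j(w)\ge k+\log k\text{ for some }j\text{ and some }w\ne W\big)\le2/k.
\label{false}
\end{align}

Fix $\beta>1$, and let $n_\pm=\lceil n\pm k^{2/3}\rceil$, $m=(n_--d)^+$, and $\Lambda=\|\Y^m\|^2$. The stopping time is
\begin{align}
\tau=\Big\lceil\frac1C\Big(k+\beta b-\frac{V_0}{2}(\Lambda-m)\Big)\Big\rceil,
\label{rule}
\end{align}
clipped to $[n_-,n_+]$. It has delay $d$. The decoder minimizes the distance between $\Y^\tau$ and $\rho$ times the codeword, which is the same as maximizing $\imath_\tau(w)$.

Given $\X$, the variable $\Lambda$ has mean $m+O(\sqrt k)$ and variance $O(k)$. Therefore $\E[\tau]$ and $\E\|\X^\tau\|^2$ are at most $(k+\beta b)/C+O(\sqrt k)$. By \eqref{conc}, outside an event of probability $O(1/k)$ no clipping occurs and $|N_j-N_{n_-}|\le\sqrt k$ for all $n_-\le j\le n_+$. Since $L_\tau=C\tau+O(\sqrt k)$, we then have
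\begin{align}
\imath_\tau\ge k+\beta b+F-O(\sqrt k),\qquad F=N_{n_-}-\frac{V_0}{2}\big(\Lambda-\E[\Lambda|\X]\big).
\end{align}
Expanding $\Lambda$ gives
\begin{align}
F=\sum_{j\le m}\frac{\rho\bar\rho X_jZ_j-\rho^2(Z_j^2-1)}{1+\rho^2}+(N_{n_-}-N_m).
\end{align}
Given $\X$, this is centred, with variance $mV_0+(n_--m)V+O(\sqrt k)=\Sigma+o(k)$. By \eqref{conc} with $x=\frac12\log k$, we have $F\ge-b-o(b)$ except with probability $k^{-1/2}$. Together with \eqref{false}, this shows that the error probability is $\epsilon'=O(k^{-1/2})$.

Run the scheme with probability $(1-\epsilon)/(1-\epsilon')$ and otherwise stop at time zero. The result has error $\epsilon$ and $Cl\le(1-\epsilon)(k+\beta b)+O(\sqrt k)$. Finally, let $\beta$ decrease to $1$ slowly.

With delay $0$, stop as soon as some $\imath_j(w)$ reaches $k+\log k$. The error is at most $2/k$ by \eqref{false}. This receiver stops no later than the time $\tau_1$ at which the transmitted codeword reaches the threshold. The mean overshoot of a random walk with i.i.d.\ steps $\zeta$ of positive mean is at most $\E\zeta^2/\E\zeta$ \cite{lorden}, and conditioning on \eqref{tube} at most doubles the mean of a non-negative variable. Hence $\E L_{\tau_1}=\E\imath_{\tau_1}\le k+\log k+O(1)$.
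\end{proof}

\begin{proof}[Proof of parts 2 and 3]
Suppose that the claim fails. Along a subsequence, there is then $\alpha\in(0,1)$ such that $B\le(1-\epsilon)\alpha b$, at every point of $\cI$ for part 2 and at the given point for part 3. Fix $\alpha<\beta<\beta'<1$. In both cases $b=o(d)$. We show that the receiver fails after a long transmission more often than \eqref{L4} allows.

\emph{Step 1: choice of two channels.} By \eqref{L3}, the event $\cA=\{|L_\tau-k|\le\beta b\}$ has probability at least $(1-\epsilon)(1-\alpha/\beta)-o(1)$ at these points. For part 2, choose $\rho$ and $\rho_0$ by Lemma \ref{pair}, use the given receiver at $\rho_0$, and put $g=\max_\cI b$. For part 3, take $\rho_0=\rho e^{\kappa d/k}\in\cI$ with its receiver of delay $0$, for which \eqref{L3} gives $P(\cA_0)\to1$. In both cases,
\begin{align}
s=\log(\rho_0/\rho)=\Theta(d/k),\qquad g=o(d^2/k),\qquad P(\cA_0\cap\cA)=\Omega(1).
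\label{setup}
\end{align}

From now on, $\imath_j$, $L_j$, and $N_j=\imath_j-L_j$ are computed with the parameter $\rho$. Let $T_2=\max\{j:L_j\le k+\beta b\}$ and $m=(T_2-d)^+$. Let $\cT$ be the set of codewords with $L_{T_2}\ge k-\beta b$ and
\begin{align}
\big|\|\mathbf x^j\|^2-j\big|\le3k^{0.9}/\rho^2\quad\text{for all }j\le T_2.
\label{typ}
\end{align}
Appendix \ref{appB} shows that $P_\rho(\cA,\ \X\notin\cT)\to0$. So $\cE=\cA\cap\{\X\in\cT\}$ also has $P(\cA_0\cap\cE)=\Omega(1)$.

For $\X\in\cT$ we have $L_j=Cj+o(k)$ up to time $T_2$. Hence $T_2=n+o(k)$ and $m=(n-d)^++o(k)$. On $\cE$ we have $0\le T_2-\tau\le2b/c_0$, so $m\le\tau=n+o(k)$. Both $\cE$ and the value of $\tau$ on $\cE$ are determined by $(U,W,\Y^m)$.

\emph{Step 2: the first $m$ symbols.} Let
\begin{align}
\theta=\beta'\sqrt{\frac{\log k}{\Sigma}},\qquad \Delta=\frac{\theta\rho\bar\rho^2}{1+\rho^2},\qquad r=\rho-\Delta=\rho e^{-h}.
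\end{align}
Then $h^2=O(k^{-1}\log k)$, and \eqref{setup} gives $h^2g/s^2=o(\log k)$. By Lemma \ref{transfer},
\begin{align}
P_r(\cE)\ge k^{-o(1)}.
\label{blind}
\end{align}

Let $\xi$ be the log-likelihood ratio of $\Y^m$ given $\X$ between the channels $r$ and $\rho$. Put $q=(1-r^2)/\bar\rho^2=1+2\rho\Delta/\bar\rho^2+O(\Delta^2)$. For $\X\in\cT$, equation \eqref{slope} and the formula for the relative entropy of two normal laws give
\begin{align}
\E_r[N_m|\X]&=-\frac{\Delta\rho m}{\bar\rho^2}+o(b)=-\theta mV_0+o(b),\\
\E_r[\xi|\X]&=\frac m2(q-1-\log q)+\frac{\Delta^2\|\X^m\|^2}{2\bar\rho^2}
=\frac{\theta^2mV_0}{2}+o(\log k).
\end{align}
The conditional variances are $O(k)$ and $O(\log k)$, respectively. Apply \eqref{conc} to both variables with $x=\log(4/P_r(\cE))$, which is $o(\log k)$ by \eqref{blind}. We obtain an event $\cE'\subset\cE$, determined by $(U,W,\Y^m)$, with $P_r(\cE')\ge P_r(\cE)/2$, on which
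\begin{align}
N_m\le-\theta(n-d)^+V_0+o(b),\qquad \xi\le\tfrac12\theta^2(n-d)^+V_0+o(\log k).
\label{first}
\end{align}
Changing the measure back,
\begin{align}
P_\rho(\cE')=\E_r[e^{-\xi};\cE']\ge\exp\big(-\tfrac12\theta^2(n-d)^+V_0-o(\log k)\big).
\label{firstprob}
\end{align}

\emph{Step 3: the remaining symbols.} Condition on a value of $(U,W,\Y^m)$ in $\cE'$. Then $\tau$ is fixed, the later noise still has law $Q$, and $N_\tau-N_m$ has variance $v=v_\tau-v_m=\min(d,n)V+o(k)$.

For $m<j\le\tau$, change the law of $Z_j$ to $\mathcal N(-\theta\rho\bar\rho X_j,\,1+\theta\rho^2)$. Under the new law, $N_\tau-N_m$ has mean at most $-\theta v$ and variance $O(k)$. The log-likelihood ratio has variance $O(\log k)$ and mean at most $\theta^2v/2$, because $y-\log(1+y)\le y^2/2$ for $y\ge0$. By Chebyshev's inequality, with probability at least $1/2$ neither variable exceeds its mean by more than two standard deviations. Changing the measure back,
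\begin{align}
P_\rho\big(N_\tau-N_m\le-\theta v+O(\sqrt k)\,\big|\,U,W,\Y^m\big)\ge\exp\big(-\tfrac12\theta^2v-o(\log k)\big).
\label{last}
\end{align}

\emph{Step 4: contradiction.} We have $\theta\Sigma=\beta'b$ and $\theta^2\Sigma=\beta'^2\log k$. By \eqref{first}--\eqref{last}, with $P_\rho$-probability at least $k^{-\beta'^2/2-o(1)}$,
\begin{align}
L_\tau\ge k-\beta b\ge k/2,\qquad \imath_\tau\le k+\beta b-\beta'b+o(b)\le k-\log k .
\end{align}
By \eqref{L4}, this probability is at most $k^{-1/2+o(1)}$. That is impossible, since $\beta'<1$.
\end{proof}

\section{Other Assumptions on Channel Knowledge}
\label{other}

\subsection{The SNR is known at neither end}

Suppose now that one receiver must serve all $\rho\in\cI$. The output power in \eqref{channel} does not reveal $\rho$, as is the case when both the gain and the noise level are unknown. On discrete channels with instantaneous stop-feedback, a receiver that does not know the channel loses only $O(\log k)$ \cite{yt}. Under a long delay, the loss in our model exceeds the square-root scale.

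\begin{theorem}
\label{unknown}
Fix $\epsilon\in(0,1)$. Let $d=\Theta(k)$, with $d\le k/C$ at every $\rho\in\cI$. Any codebook and any single receiver with delay $d$ and error $\epsilon$ at all $\rho\in\cI$ have
\begin{align}
\sup_{\rho\in\cI}B(\rho)=\Omega\big((k^2\log k)^{1/3}\big).
\end{align}
Conversely, one codebook with pilots and one such receiver attain $Cl\le(1-\epsilon)k+O((k^2\log k)^{1/3})$ at all $\rho\in\cI$.
\end{theorem}

\begin{proof}
Suppose that, along a subsequence, $\sup_\cI B\le g$ with $k^{0.6}\le g=o((k^2\log k)^{1/3})$. Put $u=4g/(1-\epsilon)$. By \eqref{L3}, the event $\cE=\{|L_\tau(\rho)-k|\le u\}$ has $P_\rho(\cE)\ge(1-\epsilon)/2$ at every $\rho$. Choose $\rho$ and $\rho_0$ by Lemma \ref{pair}, so that $s=\Theta(1)$. Let $h=2u/k$ and $r=\rho e^{-h}\in\cI$. Lemma \ref{transfer} gives
\begin{align}
\log(1/P_r(\cE))=O(1+g^3/k^2)=o(\log k).
\end{align}
On the other hand, \eqref{Lrho} shows that $k/2\le L_\tau(r)\le k-u$ on $\cE$. With all quantities computed at $r$, either $N_\tau\ge u/2$ or the event in \eqref{L4} occurs. The same receiver serves $r$, so \eqref{L1} and \eqref{L4} give $P_r(\cE)=O(k/u^2+g/k)=O(k^{-0.2})$, a contradiction.

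For achievability, let every codeword begin with $m=\lceil(k^2\log k)^{1/3}\rceil$ ones and continue with independent standard normal symbols. Put $\eta=\sqrt{2m^{-1}\log k}$, and let $\hat\rho$ be the point of $\cI$ nearest to $m^{-1}\sum_{j\le m}Y_j-\eta$. Except with probability $2/k$, we have $\rho-2\eta\le\hat\rho\le\rho$. The time
\begin{align}
\tau=m+\big\lceil(k+k^{0.6})/C(\hat\rho)\big\rceil
\end{align}
is at least $m+d$, so it has delay $d$. Also $\E\|\X^\tau\|^2=\E[\tau]\le n+O(m+k\eta)=n+O(m)$.

Decode by maximizing the information density with parameter $\hat\rho$ over the symbols after the pilots. For the transmitted codeword, its terms have mean $C(\hat\rho)+\hat\rho(\rho-\hat\rho)/(1-\hat\rho^2)$, which is at least $C(\hat\rho)$ when $\hat\rho\le\rho$. By \eqref{conc} and the argument for \eqref{false}, the error probability is $O(1/k)$. Stopping at time zero as in Theorem \ref{disp} completes the proof.
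\end{proof}

\subsection{The SNR is known at both ends}

The last theorem allows the codebook to be designed for a single SNR, and concerns short delays.

\begin{theorem}
\label{short}
Fix $\rho$ and $\epsilon<1/2$. Let $d\le\sqrt k$ and $\log k\le g=o(d)$. Suppose that the codebooks have a receiver with delay $0$, error $\epsilon$, and backoff at most $g$. Then all their receivers with delay $d$ and error $\epsilon$ have
\begin{align}
B=\Omega\Big(d\sqrt{(\log k)/g}\Big).
\label{tradeoff}
\end{align}
In particular, if $\log k=o(d)$ and $d\le\sqrt k$, then $B=\Omega((d^2\log k)^{1/3})$ for arbitrary codebooks.
\end{theorem}

In this range, a codebook whose backoff is $O(\log k)$ without delay therefore loses a constant fraction of the round trip, whatever the predictor.

\begin{proof}
For the second claim, take $g=(d^2\log k)^{1/3}$. Either $B>g$, or the delayed receiver itself satisfies the hypothesis, and the right side of \eqref{tradeoff} is then $\Omega(g)$.

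Suppose that \eqref{tradeoff} fails. Since $g=o(d)$, along a subsequence we can choose $u$ such that
\begin{align}
B^++\sqrt{d\log k}=o(u),\qquad u^2g/d^2=o(\log k).
\label{uchoice}
\end{align}
Then $\log k=o(u)$ and $u=o(d)$. Start \eqref{ou} from $\rho_0=\rho$. Let $\tau_0$ be the undelayed stopping time on $\Y(0)$. Let $\tau(t)$ and $\imath_j(t)$ be the delayed stopping time and the density \eqref{density}, both for the parameter $\rho$, evaluated on $\Y(t)$. Define
\begin{align}
T_1=\min\{j:L_j\ge k/2\},\qquad T=\max\{j:L_j\le2k\},\qquad \psi_j(t)=L_j-\E[\imath_j(t)|\X].
\end{align}
By \eqref{slope}, there is a constant $K$ with $L_j/K\le\psi_j'(t)\le KL_j$ for $0\le t\le1$. Put $s=\kappa d/k$, for a small constant $\kappa$, and $h=10Ku/k=o(s)$. Two facts hold for $t\in\{s,s+h\}$.

First, given $\X$ and for $j\le T$, the difference $\imath_j(0)-\imath_j(t)$ is a quadratic polynomial in Gaussian variables with variance $O(tL_j)=O(d)$. By \eqref{conc}, with probability at least $1-1/k$,
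\begin{align}
|\imath_j(0)-\imath_j(t)-\psi_j(t)|\le u\quad\text{for all }j\le T\text{ and both values of }t.
\label{track}
\end{align}

Second, the likelihood ratio of $(U,W,\Y(t)^T)$ with respect to $(U,W,\Y(0)^T)$ has second moment $\exp(O(t^2k))=\exp(O(\kappa^2))$, because symbol $j$ contributes a factor $\exp(O(t^2(1+X_j^2)))$. Consider an event determined by $U$, $W$, and the first $T$ outputs, and let $p$ be its probability on $\Y(0)$. By the Cauchy--Schwarz inequality, its probability on $\Y(t)$ is at least $p-O(\kappa)$ and at most $O(\sqrt p)$.

Let $T_2$ be the first $j\le T$ with $\imath_j(0)-\psi_j(s)>k+3u$, and let $T_2=T+1$ if there is none. Put $m=\min(\tau_0,T)$ and $S=(m,T_1,T_2)$, so that $H(S)=O(\log k)$. The event
\begin{align}
\cE(t)=\{T_1\le\tau(t)<T_2,\ \tau(t)\le m+d\}
\end{align}
is the same function of $(U,S,\Y(t)^m)$ for every $t$.

On $\cE(s+h)$ and \eqref{track}, the time $j=\tau(s+h)$ lies in $[T_1,T]$ and has $\imath_j(s+h)\le k+4u-hk/(2K)=k-u$. By \eqref{L4} and the second fact, $P(\cE(s+h))=O(k^{-1/4})$.

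To bound $P(\cE(s))$ from below, consider three events.
\begin{enumerate}
\item $T_1\le\tau(s)\le T$ and $\imath_j(s)\le k+2u$ for all $j\le\tau(s)$. Under $P_\rho$, the process $e^{-\imath_j}$ is a martingale given $\X$. So the density ever falls by more than $u$ from its value at some time $j\le T$ with probability $O(ke^{-u})$. With \eqref{L1} and \eqref{L3}, the corresponding event on $\Y(0)$ has probability at least $1-\epsilon-o(1)$. On $\Y(s)$, the probability is at least $1-\epsilon-O(\kappa)-o(1)$.
\item $\imath_{\tau_0}(0)\ge k-u$. By \eqref{L2}, this has probability at least $1-\epsilon-o(1)$.
\item $\imath_{m+d}(0)-\imath_m(0)\ge c_0d/2$. Given $U$, $W$, and the output up to time $m$, the increment has mean at least $c_0d$ and variance at most twice its mean. So this event has probability $1-o(1)$.
\end{enumerate}
Suppose that all three occur and \eqref{track} holds. The first event gives $\tau(s)<T_2$. If $\tau(s)>m+d$, then $m=\tau_0$ and
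\begin{align}
k-u+c_0d/2\le\imath_{m+d}(0)\le k+3u+\psi_{m+d}(s)\le k+3u+2K\kappa d,
\end{align}
which is false for small $\kappa$. Hence $\cE(s)$ occurs, and $P(\cE(s))\ge(1-2\epsilon)/2$ for small $\kappa$ and large $k$.

By \eqref{dp}, the relative entropy in Theorem \ref{gen} with $t=s+h$ is $\Omega(\log k)$. That theorem bounds it by $O(h^2g/s^2)=O(u^2g/d^2)$, which contradicts \eqref{uchoice}.
\end{proof}

\section{Numerical Analysis}
\label{numerical}

The results of Sections \ref{main} and \ref{other} are asymptotic, so we evaluate their constants and make no claim about a particular blocklength. In Theorem \ref{disp}, the dispersion $\Sigma/n$ rises linearly from $V_0$ to $V$ as $d/n$ goes from $0$ to $1$. The two ends satisfy
\begin{align}
\frac{V_0}{V}=\frac{2(1+\gamma)^2}{(1+2\gamma)(2+\gamma)}\ge\frac89,
\end{align}
since the inequality is equivalent to $(\gamma-1)^2\ge0$. Table \ref{tab} lists some values. Prediction is most useful at $0$ dB, the SNR evaluated in \cite{src}. Even there, it reduces the second-order term of a code without feedback by less than $6\%$.

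\begin{table}[h]
\centering
\caption{Dispersion of the symbols sent after ($V$) and before ($V_0$) the decision to stop, in squared nats}
\label{tab}
\begin{tabular}{rccc}
\toprule
SNR (dB) & $V$ & $V_0$ & $V_0/V$\\
\midrule
$-10$ & $0.0868$ & $0.0833$ & $0.960$\\
$0$ & $0.3750$ & $0.3333$ & $0.889$\\
$10$ & $0.4959$ & $0.4762$ & $0.960$\\
$20$ & $0.5000$ & $0.4975$ & $0.995$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{concl}

We determined the minimax second-order term of rateless stop-feedback coding over the Gaussian channel when the receiver knows the SNR and $(k^3\log k)^{1/4}\ll d=O(k)$. In this regime, no code structure and no decoder-based predictor improves that term beyond the energy rule \eqref{rule}. This is consistent with the success of early HARQ for practical codes, since Theorem \ref{gen} allows prediction when the gap to capacity is a fixed fraction of the rate.

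Two questions remain open. For arbitrary rateless codebooks, we have not shown that \eqref{intro} persists down to $d\gg\sqrt{k\log k}$, although part 3 of Theorem \ref{disp} shows this for codebooks with logarithmic backoff at vanishing error. For codebooks designed for one SNR, Theorem \ref{short} leaves a gap between the lower bound of order $(d^2\log k)^{1/3}$ and the achievable order $d$. We conjecture that $d$ is the true order when $\log k\ll d\ll\sqrt k$.

\appendices

\section{Proof of Lemma \ref{basic}}
\label{appA}

The process $N_j$ is a martingale given $(U,W)$, and its predictable variation is $v_j\le2L_j$. Since $\E L_\tau\le2k$, the stopped martingale is bounded in $L^2$. Therefore $\E N_\tau=0$, $\E N_\tau^2\le4k$, and $\E\imath_\tau=\E L_\tau$.

The posterior probability of the transmitted message at time $\tau$ is $e^{\imath_\tau-k}/R_\tau$. Fano's inequality then gives
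\begin{align}
\E\log R_\tau=\E L_\tau-k+H(W|U,\Y^\tau)\le B+\log2 .
\end{align}
Changing the output law to $Q$ shows that $P_\rho(R_\tau\le e^{-u})\le e^{-u}$, so the negative part of $\log R_\tau$ has mean at most $1$. As $\imath_\tau-k\le\log R_\tau$, this proves \eqref{L1}. The same change of measure proves \eqref{L2}:
\begin{align}
P_\rho(\hat W=W,\ \imath_\tau\le k-u)=\frac1M\sum_w\E_Q\big[e^{\imath_\tau(w)};\ \tau<\infty,\ \hat W=w,\ \imath_\tau(w)\le k-u\big]\le e^{-u}.
\end{align}

It follows that $\E[(k-L_\tau)^+;\hat W=W]\le1+\E|N_\tau|\le3\sqrt k$. Since $P_\rho(\hat W=W)\ge1-\epsilon$, we also have
\begin{align}
B\ge\E[L_\tau-k;\hat W=W]+\E[L_\tau;\hat W\ne W].
\end{align}
Together these give
\begin{align}
\E\big[|L_\tau-k|;\hat W=W\big]+\E[L_\tau;\hat W\ne W]\le B+6\sqrt k .
\end{align}
Markov's inequality for the first term gives \eqref{L3}. Markov's inequality for the second term, with \eqref{L2} at $u=\log k$, gives \eqref{L4}.

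\section{Energy of the Codewords}
\label{appB}

We show that $P_\rho(\cA,\ \X\notin\cT)\to0$ in Step 1 of the converse of Theorem \ref{disp}. Let $\tilde\Y$ be the output at $\rho$ up to time $\tau$, continued with fresh standard normal variables. By \eqref{L1}, its relative entropy with respect to $Q$ is $O(b)$. By \eqref{conc}, the event
\begin{align}
\big|\|\tilde\Y^j\|^2-j\big|>k^{0.9}\quad\text{for some }j\le2k/c_0
\end{align}
has $Q$-probability $\exp(-\Omega(k^{0.8}))$. By \eqref{dp}, its actual probability is $O(b/k^{0.8})=o(1)$.

Given $\X$ and for $j\le T_2$, the variable $\|\Y^j\|^2$ has mean $j+\rho^2(\|\X^j\|^2-j)$ and variance $O(k)$. By \eqref{conc}, with probability $1-o(1)$ it is within $k^{0.9}$ of its mean for all such $j$.

On $\cA$ we have $\tau\le T_2\le2k/c_0$. Outside an event of probability $o(1)$, it follows that $|\|\X^j\|^2-j|\le2k^{0.9}/\rho^2$ for all $j\le\tau$. Between $\tau$ and $T_2$, the process $L_j$ grows by at most $2b$, so both $j$ and $\|\X^j\|^2$ grow by $O(b)$. This gives \eqref{typ}. Finally, $L_{T_2}\ge L_\tau\ge k-\beta b$ on $\cA$, so $\X\in\cT$.

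\end{document}
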